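# Lower bounds and a parametric rate for top-down Unbalanced Haar estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Unbalanced Haar (UH) estimator of Fryzlewicz (2007) selects a Haar-like basis greedily, subject to a balance parameter $p$, and applies hard thresholding at $\sigma(2\log n)^{1/2}$. Its published risk bound for a step function in Gaussian noise is $O(n^{-1}\log^2 n)$. We study how far this can be improved, for known $\sigma$ and a fixed target. For almost every step function, the risk is $O(n^{-1}\log^{1/2}n)$ if $1/2<p<1$, and $O(n^{-1})$ if $4/5<p<1$. No fixed orthonormal basis attains the latter rate with this threshold. The gain arises because, for $4/5<p<1$, greedy selection produces fewer large noise coefficients than a fixed basis does.

Three lower bounds mark the limits of the improvement. The exponent $1/2$ is approached as $p\downarrow1/2$. For each $p\in(1/2,1)$, some function with one jump has risk at least of order $n^{-1}\log n$. For $3/4\le p<1$, the worst data-driven selection rule has risk of exact order $n^{-1}\log^{5/2}n$ at a constant function, so the published bound does not extend to arbitrary selection rules.

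*Keywords:* basis selection, binary segmentation, lower bounds, random walks, universal threshold, wavelets.

## 1 Introduction

We consider the estimation of a step function $f:[0,1]\to\mathbb R$ from

$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are iid $N(0,\sigma^2)$ and $\sigma$ is known. The risk of an estimator is $R_n=n^{-1}\mathbb E\sum_i\{\hat f_i-f(i/n)\}^2$. For a fixed step function, the rates below are the same under integrated squared error.

Fryzlewicz (2007) proposes to threshold the data in one of the unbalanced Haar bases of Girardi and Sweldens (1997). The basis is chosen from the top down. Each interval is cut where its coefficient is largest in magnitude, provided that neither part exceeds a proportion $p$ of the interval. The default is $p=0.99$, and the threshold is the universal one of Donoho and Johnstone (1994).

Theorem 3.1 of that paper gives the rate $n^{-1}\log^2n$ for step functions. Its proof treats the noise coefficients as $N(0,\sigma^2)$ variables, which they are when the basis is fixed in advance. The result is then said to cover any selection rule, and the benefit of selection is left unquantified. Lin et al. (2016) record the same rate for this estimator and for the tail-greedy version of Fryzlewicz (2018). For jump-penalised least squares, Boysen et al. (2009) obtain the almost sure rate $n^{-1}\log n$.

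The usual way to allow for selection is to bound the noise in all candidate coefficients at once, and to use a correspondingly large threshold. Examples are Fryzlewicz (2014) for binary segmentation and Xu et al. (2026) for CART. Such maxima are studied closely by Siegmund and Venkatraman (1995) and Fang et al. (2020). This route is closed at the universal threshold, which the largest candidate exceeds. Post-selection inference, as in Jewell et al. (2022), gives the conditional law of a single selected contrast. We know of no earlier result on the number of extreme coefficients in the complete greedy tree that improves on scanning all candidates.

In this paper we prove such a result, and use it to obtain the following picture. The constants may depend on $f$, $\sigma$ and $p$.

| Basis | Target | Order of $nR_n$ |
|---|---|---|
| any fixed orthonormal basis | every $f$ | at least $\log^{1/2}n$ |
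| top-down, $4/5<p<1$ | almost every step function | $1$ |
| top-down, $1/2<p<1$ | almost every step function | at most $\log^{1/2}n$ |
| top-down, $1/2<p<p_\alpha$, for any $\alpha<1/2$ | every step function | at least $\log^\alpha n$ |
| top-down, $1/2<p<1$ | an explicit one-jump function | at least $\log n$ |
| worst selection rule, $3/4\le p<1$ | constant | $\log^{5/2}n$ |

Section 2 describes the estimator. Section 3 gives the upper bounds and Section 4 the lower bounds. The proofs are collected at the end.

## 2 Top-down Unbalanced Haar estimation

### 2.1 Nodes, cuts and coefficients

An interval $J=[A,B]$ with integer ends stands for the observations $A+1,\dots,B$, and $|J|=B-A$. Write $\Sigma_x=\sum_{i\le x}X_i$ and $S_x=\sum_{i\le x}\varepsilon_i$.

For $A<x<B$, the UH vector $\psi_{A,x,B}$ has unit norm and zero sum. It is constant and positive on $(A,x]$, constant and negative on $(x,B]$, and zero elsewhere. If $\chi_J$ is the affine function that agrees with $\Sigma$ at $A$ and $B$, then

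$$Y(A,x,B):=\langle\mathbf X,\psi_{A,x,B}\rangle=\frac{\Sigma_x-\chi_J(x)}{\omega_J(x)},\qquad \omega_J(x)=\Big\{\frac{(x-A)(B-x)}{B-A}\Big\}^{1/2}.\tag{2}$$

Cho and Fryzlewicz (2011) also view the technique through the partial sums.

Fix $p\in(1/2,1)$ and put $q=1-p$. An integer $x\in(A,B)$ is *admissible* for $J$ if $\min(x-A,B-x)\ge q|J|$. This is Assumption 2.1 of Fryzlewicz (2007). We also admit the integers nearest to the midpoint, which matters only for short intervals when $p<2/3$. The admissible points form the *admissible zone* $[x^-(J),x^+(J)]$.

A *balanced tree* is obtained by cutting $[0,n]$ at an admissible point and continuing in both parts down to length one. The intervals that are cut are its *nodes*. Their UH vectors, together with the normalised constant vector, form an orthonormal basis. The *top-down tree* cuts each node at the admissible maximiser of $|Y(A,x,B)|$, which is almost surely unique.

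### 2.2 The estimator

Let $\lambda_n=(2\log n)^{1/2}$. The estimator retains the sample mean and the coefficients with $|Y|>\sigma\lambda_n$. Write the coefficient of a node as $Y=\theta+Z$, where $\theta$ comes from the signal and $Z$ from the noise. However the tree is selected, the Parseval identity gives

$$nR_n=\sigma^2+\mathbb E\sum_{\text{nodes}}\big\{Z^2\,\mathbb I(|Y|>\sigma\lambda_n)+\theta^2\,\mathbb I(|Y|\le\sigma\lambda_n)\big\}.\tag{3}$$

In a fixed orthonormal basis, a coefficient is retained whenever its noise exceeds $\sigma\lambda_n$ in the direction of $\theta$. Each thresholded coefficient therefore contributes at least $c\sigma^2\lambda_n/n$, and so $nR_n\ge c\sigma^2\log^{1/2}n$ for every $f$.

## 3 Upper bounds

### 3.1 Noise coefficients in the top-down tree

Let $\mathcal N(\lambda)$ count the nodes of the top-down tree on which the signal is constant and $|Y|>\sigma\lambda$. For pure noise in a fixed basis, the corresponding count has mean of order $n\lambda^{-1}e^{-\lambda^2/2}$.

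**Theorem 3.1** *Let $f$ be a step function with at most $m$ jumps. For $1\le\lambda\le\log n$,*

$$\mathbb E\,\mathcal N(\lambda)\le C_{p,m}\,n\,e^{-\lambda^2/2}\times\begin{cases}\lambda^{-1},&1/2<p<1,\\ \lambda^{-2},&4/5<p<1.\end{cases}$$

In particular, with probability tending to one, the universal threshold removes every such coefficient.

The second bound may seem paradoxical, as every coefficient has been maximised. The explanation is that a large coefficient on a node of length $w$ is a peak of height about $\lambda w^{1/2}$ in the partial sums. An ancestor much shorter than $\lambda^2w$ would cut at this peak if it were allowed to, and the node would never form. The peak must therefore avoid the admissible zones of many successive ancestors. This confines it to a Cantor-like set, whose dimension is below $1/2$ when $p>4/5$.

### 3.2 Mean-square risk

Consider the top-down rule without noise, on real intervals $[a,b]\subset[0,1]$. Let $g_{a,b}$ be the contrast (2) with $\int_0^tf$ in place of $\Sigma$. Start from $[0,1]$, and cut each interval that has a jump in its interior at an admissible maximiser of $|g_{a,b}|$. In case of ties, follow all choices. We call $f$ *regular* if all these maxima are positive and only finitely many intervals arise. Constant functions are regular.

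**Proposition 3.1** *For each $p\in(1/2,1)$ and $m\ge1$, a function with $m$ jumps is regular for Lebesgue-almost every choice of jump locations and heights.*

**Theorem 3.2** *Let $f$ be a regular step function. The top-down estimator satisfies*

1. *$R_n\le C_{f,\sigma,p}\,n^{-1}\log^{1/2}n$ if $1/2<p<1$;*
2. *$R_n\le C_{f,\sigma,p}\,n^{-1}$ if $4/5<p<1$.*

By (3), the second rate cannot be improved. The part of the proof that locates the jumps follows a classical pattern, see Yao and Au (1989). That part alone would give the rate $n^{-1}$ if the threshold were inflated by a fixed factor. Theorem 3.1 is what allows us to treat the threshold actually used.

## 4 Lower bounds

The parametric rate involves three restrictions: $p$ is large, $f$ is regular, and the selection is top-down. We show that none of them can be dropped.

### 4.1 Nearly balanced trees

When $p$ is close to $1/2$, admissible zones are short and a peak can easily avoid them.

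**Theorem 4.1** *For each $\alpha<1/2$ there is a $p_\alpha>1/2$ such that, for $1/2<p<p_\alpha$ and every step function $f$, the top-down estimator has $R_n\ge c\,n^{-1}\log^\alpha n$ for some $c>0$ and all large $n$.*

Thus no exponent below $1/2$ is valid for all $p$ in part 1 of Theorem 3.2. The balance parameter affects the rate of convergence, and the rate is better for the values that give the greedy search more freedom.

### 4.2 Exceptional jump locations

A jump can also avoid the admissible zones.

**Theorem 4.2** *Let $1/2<p<1$ and $f(t)=\mathbb I\{t>q/(1+q)\}$. The top-down estimator has $R_n\ge c\,n^{-1}\log n$ for some $c>0$ and all large $n$.*

### 4.3 Other selection rules

**Theorem 4.3** *Let $3/4\le p<1$ and let $f$ be constant. The supremum of $R_n$ over all rules that select a balanced tree from the data is of exact order $\sigma^2n^{-1}\log^{5/2}n$.*

Part 2 of Theorem 3.1 in Fryzlewicz (2007) is therefore false for general data-driven bases. Its validity for fixed bases is unaffected.

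## 5 Scope of the results

The results are asymptotic, and Theorem 3.2 is not uniform in $f$. We do not identify the exact range of $p$ in which the rate is parametric, nor do we show that the power $\lambda^{-2}$ in Theorem 3.1 is the best possible. The case $p=1$ and the estimation of $\sigma$ are not covered.

## Proofs

We take $\sigma=1$. The letters $C,c$ denote generic positive constants, which may depend on $p$ and $m$, and $\lesssim$ means $\le C\times$. We write $\bar\Phi$ for the standard normal tail, and $\operatorname{osc}(S;I)$ for the maximum minus the minimum of $S$ on $I$.

Put $q_0=\min(q,1/3)$. Each part of a node has relative length at least $q_0$. Hence each point lies in $O(1)$ nodes with length in $[l,2l)$, and there are $O(n/l)$ nodes of length at least $l$.

**Lemma 1** *Let $M$ be the maximum of $|\langle\varepsilon,\psi_{A,x,B}\rangle|$ over $A$ in a fixed interval of length $2l$, $l\le B-A<2l$, and admissible $x$. Then $\mathbb P(M>t)\lesssim\min(l^3,t^6)\bar\Phi(t)$ for $t\ge1$.*

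**Proof.** The factor $l^3$ is a union bound. Moving the three indices by at most $D$ changes $\psi$ by $O\{(D/l)^{1/2}\}$ in norm. The family can therefore be covered by $(C/\eta)^6$ balls of radius $\eta$, for each $\eta\le1$. For a centred unit-variance Gaussian family with this covering property, Theorem 2.4 of Talagrand (1994) bounds the tail of the supremum by $Ct^6\bar\Phi(t)$. □

**Lemma 2** *Let $J=[A,B]$ be a node of the top-down tree with cut $x_0$. Let $D$ be the range of the three numbers $\Sigma_A,\Sigma_{x_0},\Sigma_B$. There is a sign $\xi$ such that, for all admissible $x$,*

$$|\Sigma_x-\chi_J(x)|\le CD,\tag{4}$$
$$\xi(\Sigma_x-\Sigma_{x_0})\le CD|x-x_0|/|J|.\tag{5}$$

**Proof.** Write $Y(A,x_0,B)=\xi M$ with $M\ge0$. On the admissible zone, $|\Sigma_x-\chi_J(x)|\le M\omega_J(x)$. Since $M\omega_J(x_0)\le D$ and $\omega_J\asymp|J|^{1/2}$ there, (4) follows. For (5), bound the concave function $\omega_J$ by its tangent at $x_0$. Both $M\omega_J'(x_0)$ and the slope of $\chi_J$ are $O(D/|J|)$. □

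We say that a walk $S$ is *fenced* to the right of $x$ over $l$ steps, with slope $\mu$ and offset $h$, if for some sign $\xi$ we have $\xi(S_{x+j}-S_x)\le h+\mu j$ for $0\le j\le l$. Fences to the left are defined in the same way. The offset is zero unless stated.

**Lemma 3** *For a standard Gaussian walk, let $F$ be this event and let $O$ be the oscillation over the $l$ steps. For $a,h,\mu\ge0$,*

$$\mathbb E\big[e^{aO/\sqrt{l+1}};F\big]\le C_a\min\big[1,(1+h)\{(1+l)^{-1/2}+\mu\}\big].$$

**Proof.** The exponential weight has bounded mean. We may therefore assume $l\ge1$, $h\le l^{1/2}$ and $\mu\le l^{-1/2}$, and take $x=0$, $\xi=1$. The change of measure that removes the drift $\mu$ has density at most $e^{O/\sqrt l}$. After enlarging $a$, we may thus take $\mu=0$.

Let $T$ be the exit time from $[-l^{1/2},h]$. Given the past and the side of exit, the overshoot is stochastically dominated by $|N(0,1)|$. Wald's identities give

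$$\mathbb P(\text{exit below})\lesssim(1+h)l^{-1/2},\qquad \mathbb ET=\mathbb ES_T^2\lesssim(1+h)l^{1/2}.$$

On $F$, either $T>l$ or the exit is below. Each event has probability $O\{(1+h)l^{-1/2}\}$. The weight is bounded on the first. On the second it has bounded conditional mean, by the strong Markov property. □

**Lemma 4** *Let $p>4/5$. There is a $d\in(0,1/2)$ such that the following holds for every balanced tree and $1\le L\le\Lambda\le n$. The integer intervals of length at most $2L$ that are not contained in the admissible zone of any node of length at most $\Lambda$ can be covered by $C(n/\Lambda)(\Lambda/L)^d$ intervals of length $CL$.*

**Proof.** Fix $\vartheta\in(q/p,1/4)$ and define $d$ by $\vartheta^d=1/2$. Let $C_0$ be a large constant. We may assume $\Lambda\ge C_0L/q$, as otherwise the claim is trivial.

Call the two end segments of length $q|J|$ the *flanks* of a node $J$. If one of the intervals $U$ in question meets a node of length at most $\Lambda$, then it meets a flank of that node.

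Suppose that $U$ meets the left flank of such a node $J$, and that $|J|\ge C_0L$. This flank lies in the left child $J'$, so $U$ meets a flank of $J'$. It can meet the right flank of $J'$ only if $p|J'|-q|J|\le2L$, which forces $|J'|\le\vartheta|J|$. The other side is symmetric. Each flank thus has one successor, or two when the length shrinks by a factor of $\vartheta$ or less.

Start from the flanks of the $O(n/\Lambda)$ maximal nodes of length at most $\Lambda$. Replace flanks by their successors until their nodes are shorter than $C_0L$. The sum of $|J|^d$ over the current flanks never increases. The final nodes have length of order $L$, so there are $O\{(n/\Lambda)(\Lambda/L)^d\}$ final flanks, and every $U$ meets one of them. □

**Proof of Theorem 3.1.** We may assume that $n$ is large.

For $W=[u,v]$, define the *blind path* $\mathcal P(W)$ as follows. Run the top-down rule from $[0,n]$, maximising only over admissible points outside $(u,v)$. Follow the part that contains $W$, and stop when no such point is left. The resulting chain of intervals has three properties:

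- it depends on the data only through $\Sigma_x$, $x\notin(u,v)$;
- it includes every node that contains $W$;
- it has $O(1)$ members with length in any range $[l,2l)$.

*Step 1: negligible nodes.* Consider a node $[s,e]$, with cut $b$, that is counted by $\mathcal N(\lambda)$. Since $\lambda\le\log n$, contributions of order $n^{1-c}\lambda^Ce^{-\lambda^2/2}$ are negligible.

By Lemma 1, this disposes of nodes of length at least $n^{1/20}$. By symmetry, we may assume that $[s,e]$ is the left child of its parent $H=[s,B]$. A union bound over $O(n^{1/2+1/10})$ triples disposes of those $s$ within $n^{1/2}$ of a jump or of $\{0,n\}$.

Now $s$ is the cut of an ancestor $J$. If $|J|\ge n^{1/4}$, then $s$ is an end of a member of $\mathcal P([s,e])$ of length at least $q_0n^{1/4}$. This event is independent of $Y(s,b,e)$. It forces $[s,e]$ to contain an end or the cut of a true node of length at least $q_0n^{1/4}$, because the blind path leaves the tree only at a node that is cut inside $(s,e)$. There are $O(n^{3/4})$ such points. The event therefore holds for $O(n^{3/4+3/20})$ triples, and their contribution is negligible.

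In what remains, $|J|<n^{1/4}$, and the signal is constant on every interval to which we apply Lemma 2. Adding a constant to the data changes no coefficient, so we may use that lemma with $S$ in place of $\Sigma$.

*Step 2: windows.* Let $w\le L$ be the powers of two with $|H|\in[w,2w)$ and $|J|\in[L,2L)$. Fix powers of two $a_2\le q_0/2$ and $a_1\le a_2q_0/2$. Obtain $U$ from $J$ by rounding both ends inwards to multiples of $\max(1,a_1L)$. Obtain $V$ from $H$ by rounding $B$ down to a multiple of $\max(1,a_2w)$.

Then $V\subset U$. Indeed, if $H$ and $J$ share their right end, the first mesh divides the second. Otherwise their right ends are at least $q_0^2L$ apart. Also, $U$ extends at least $q_0L/2$ on each side of $s$, and $V$ extends at least $q_0w/2$ beyond $e$. There are $O(n/L)$ possible $U$ for each $L$, and $O(1)$ possible $V$ for each $(s,w)$.

We shall sum, over all tuples $(w,L,U,s,V,e,b)$, the probability that the tuple arises in this way.

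*Step 3: resampling.* Fix a tuple and write $\psi=\psi_{s,b,e}$. Take independent noise vectors $\varepsilon^0,\varepsilon^1,\varepsilon^2$, with walks $S^0,S^1,S^2$, and an independent $z\sim N(0,1)$. Construct $\varepsilon$ from $\varepsilon^0$ by three operations.

1. Replace the entries in $U$ by those of $\varepsilon^1$ plus a constant, preserving the sum over $U$.
2. Replace the entries in $V$ by those of $\varepsilon^2$ plus a constant, preserving the sum over $V$.
3. Replace the component along $\psi$ by $z\psi$.

Each operation preserves the law of the noise. Moreover, $\mathcal P(U)$ is determined by $\varepsilon^0$, while $\mathcal P(V)$ is determined by $(\varepsilon^0,\varepsilon^1)$ and does not involve $b$ or $e$. We have $Y(s,b,e)=z$. Condition on $z$, with $t=|z|>\lambda$, and put $\mu=tw^{-1/2}$.

Let $U^+$ be $U$ extended by $L$ on each side, and set

$$K=1+\frac{\operatorname{osc}(S^0;U^+)+\operatorname{osc}(S^1;U)}{L^{1/2}}+\frac{\operatorname{osc}(S^1;[s,s+2w])+\operatorname{osc}(S^2;V)}{w^{1/2}}.$$

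The constants added in operations 1 and 2 are $O(KL^{-1/2})$ and $O(Kw^{-1/2})$. The component removed in operation 3 is $O(K)$. Hence $S=S^\circ+z\Psi$, where $\Psi$ is the partial sum function of $\psi$ and

$$\operatorname{osc}(S^\circ;J)\lesssim KL^{1/2},\qquad\operatorname{osc}(S^\circ;H)\lesssim Kw^{1/2}.\tag{6}$$

For the second bound, note that $H\subset U$ unless $L\asymp w$. The function $\Psi$ vanishes outside $(s,e)$, and inside it is of order $w^{-1/2}\min(x-s,e-x)$.

*Step 4: necessary conditions.* Suppose that the tuple arises and that $k\le K<k+1$, where $k$ is an integer. Put

$$r=x^+(J)-s,\quad r'=s-x^-(J),\quad\rho=e-x^-(H),\quad\rho'=x^+(H)-e.$$

Let $\beta^\pm$ be the distances from $b$ to the ends of the admissible zone of $[s,e]$. Apply (4) to $H$ at $\max\{b,x^-(H)\}$, and to $J$ at $\min\{b,x^+(J)\}$. By (6),

$$\rho\le Ckw/t,\qquad \min(r,w)\le CkL^{1/2}/\mu.\tag{7}$$

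Next apply (5) to $J$, $[s,e]$ and $H$, for which $D$ is respectively $O(kL^{1/2})$, $O(ktw^{1/2})$ and $O(kw^{1/2})$. After subtracting the drifts introduced in Step 3, we obtain the following fences. Here $c_0=q_0^2/2$, and the last column is the bound of Lemma 3, up to a factor $Ck^2$.

| Walk | Start | Steps | Slope | Bound |
|---|---|---|---|---|
| $S^1$ | left of $s$ | $r'\wedge\lfloor c_0L\rfloor$ | $CkL^{-1/2}$ | $(1+r')^{-1/2}$ |
| $S^1$ | right of $s+2w$ | $(r\wedge\lfloor c_0L\rfloor)-2w$ | $CkL^{-1/2}$ | $1\wedge(w/r)^{1/2}$ |
| $S^2$ | right of $s$ | $r\wedge\lfloor c_0w\rfloor$ | $Ck\mu$ | $1\wedge\{(1+r)^{-1/2}+\mu\}$ |
| $S^2$ | each side of $b$ | $\beta^\pm\wedge\lfloor c_0w\rfloor$ | $Ck\mu$ | $1\wedge\{(1+\beta^\pm)^{-1/2}+\mu\}$ |
| $S^2$ | right of $e$ | $\rho'\wedge\lfloor c_0w\rfloor$ | $Ckw^{-1/2}$ | $(1+\rho')^{-1/2}$ |

The second fence has offset $Ckw^{1/2}$. We use it only if $r\wedge\lfloor c_0L\rfloor\ge4w$. Otherwise $r\lesssim w$, and its stated bound is of order one. The fences involve disjoint sets of increments.

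*Step 5: summation.* Bound $\mathbb I(k\le K<k+1)$ by $e^{K-k}$. Oscillation is subadditive over consecutive stretches. Hence $e^K$ is at most a product of independent weights: one for each fence, and boundedly many others with bounded means.

We integrate over $\varepsilon^2$, then $\varepsilon^1$, then $\varepsilon^0$. At the first stage, the $O(1)$ candidates for $H$ in $\mathcal P(V)$ are fixed. At the first two stages, the $O(1)$ candidates for $J$ in $\mathcal P(U)$ are fixed. The bounds in the table therefore multiply. We suppress fixed powers of $k$, which are absorbed by $e^{-k}$.

We use the elementary estimates

$$\sum_{i=0}^l\{(1+i)(1+l-i)\}^{-1/2}\lesssim1,\qquad\sum_{0\le i\le R\wedge l}(1+l-i)^{-1/2}\lesssim\frac{1+R}{(1+l)^{1/2}},$$

together with $1+\rho+\rho'\asymp w$ and $1+r+r'\asymp L$.

The sum over $b$ of the two factors in the fourth row is $O\{\min(w,t^2)\}$. By (7), the sum over $e$ of the last row is $O(w^{-1/2}+w^{1/2}/t)$. These bounds are uniform in $H$. Their product $\iota(w)=\min(w,t^2)(w^{-1/2}+w^{1/2}/t)$ satisfies

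$$\sum_{w=1,2,4,\dots}\iota(w)/w\lesssim1.\tag{8}$$

It remains to sum the product of the first three rows over $s$, $U$ and $L$.

*Case (a): $r>w$.* The product is $O[t\{(1+r')(1+r)\}^{-1/2}]$, so its sum over $s$ is $O(t)$. By (7), $L\ge ct^2w/k^2$. Since there are $O(n/L)$ windows, the total is $O\{n/(\lambda w)\}$.

*Case (b): $r\le w$.* By (7), the sum over $s$ is at most

$$C+\mu\sum_{1\le r\le CkL^{1/2}/\mu}(1+r')^{-1/2}\lesssim k.$$

The total is therefore of order at most

$$\sum_{L\ge w}\sum_U\mathbb E\exp\{L^{-1/2}\operatorname{osc}(S^0;U^+)\}\lesssim n/w.\tag{9}$$

Multiply by $\iota(w)$, use (8), and integrate over $|z|>\lambda$. Case (a) contributes $O\{n\bar\Phi(\lambda)/\lambda\}$ and Case (b) contributes $O\{n\bar\Phi(\lambda)\}$. This proves the first bound.

*Step 6: the case $p>4/5$.* We need to gain a factor $\lambda^{-1}$ in Case (b). Take $d$ from Lemma 4, and choose $\delta\in(0,1)$ so small that $a=(1-d)(1-\delta)$ satisfies $(2-\delta)a\ge1$. Put $\Lambda=\lambda^{2-\delta}w$. The terms of (9) with $L\ge\Lambda$ sum to $O\{n/(\lambda w)\}$, so let $L<\Lambda$.

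Call $U$ *hidden* if it is not contained in the admissible zone of any member of $\mathcal P(U)$ of length at most $\Lambda$. This is an event of $\varepsilon^0$. Apply Lemma 4 to the tree grown with noise $\varepsilon^0$. Since $\mathcal P(U)$ includes every node of that tree containing $U$, there are at most $C(n/L)(L/\Lambda)^{1-d}$ hidden windows.

Suppose that the tuple arises and $U$ is not hidden. All admissible points of $J$ are interior to $U$, so $\mathcal P(U)$ consists of $J$ and its ancestors. Hence $b$ is admissible for an ancestor of length at most $\Lambda$. Let $U^*$ be $U$ extended by $\Lambda$ on each side. Applying (4) to that ancestor gives

$$tw^{1/2}\lesssim\operatorname{osc}(S^0;U^*)+kL^{1/2}.$$

Thus $k\ge c\lambda^{\delta/2}$, or $\operatorname{osc}(S^0;U^*)\ge c\lambda^{\delta/2}\Lambda^{1/2}$. In the first case, the sum over $k$ supplies the factor $\lambda^{-1}$. The second event has probability at most $Ce^{-c\lambda^\delta}\lesssim(L/\Lambda)^{1-d}$.

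We may therefore restrict the expectations in (9) to events $G_U$ of $\varepsilon^0$ with $\sum_U\mathbb P(G_U)\lesssim(n/L)(L/\Lambda)^{1-d}$. Hölder's inequality then bounds (9) by

$$C\sum_{L\ge w}\frac nL\Big(\frac L\Lambda\Big)^a\lesssim\frac nw\lambda^{-(2-\delta)a}\le\frac n{\lambda w}.$$

This proves the second bound. □

**Proof of Proposition 3.1.** Suppose that the admissible maximum $M$ of $|g_{a,b}|$ is positive. Between consecutive jumps and ends of the admissible zone, the function $\omega(M-|g_{a,b}|)$ is nonnegative and strictly concave. Hence every maximiser is a jump or an end of the zone, and $M-|g_{a,b}|$ grows at least linearly with the distance from the set of maximisers.

So long as the maxima are positive, the ends of the intervals therefore belong to a fixed countable family of affine functions of the jump locations. The ends of an interval do not involve the location of a jump in its interior. If there is such a jump, the contrast at the midpoint is a nonzero linear form in the heights. All the maxima are thus positive for almost all heights.

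After boundedly many generations, each interval has at most one interior jump. Then $|g_{a,b}|$ is unimodal, with its peak at the jump. The cut is at the jump if this is admissible. Otherwise the next interval is the flank that contains the jump. This continues for ever only if the relative position of the jump lies in the Cantor set generated by the two flanks. That set is null because $q<1/2$, and Fubini's theorem completes the proof. □

**Lemma 5** *Let $|g_{a,b}|$ have a positive admissible maximum, and put $\nu=n(b-a)$. For all sufficiently small $\eta>0$, the following holds. Suppose that $1\le\Delta\le\eta\nu$, that the ends of a node $[A,B]$ are within $\Delta$ of $na$ and $nb$, and that*

$$|S_x-S_{\lfloor n\tau\rfloor}|\le\eta|x-n\tau|+\Delta\tag{10}$$

*for all $x$ and all maximisers $\tau$. Then the cut is within $C\Delta$ of $n\tau$ for some maximiser $\tau$, and its coefficient is at least $c\nu^{1/2}$ in magnitude. The constants depend only on $p$, $m$, $\sup|f|$ and the restriction of $f$ to $[a,b]$ rescaled to $[0,1]$.*

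**Proof.** Let $g$ be the contrast of the rescaled restriction, and let $M$ be the admissible maximum of $|g|$. For admissible $x$, write

$$\nu^{1/2}Y(A,x,B)=\nu g\{(x-na)/\nu\}+E(x).$$

Discretisation and the errors in the two ends contribute $O(\Delta)$ to $E$. The chord of $S$ over $[A,B]$ has slope $O(\eta)$, and $\nu^{1/2}/\omega_{[A,B]}$ is bounded, with Lipschitz constant $O(1/\nu)$, on the admissible zone. By (10),

$$|E(x)|\lesssim\eta\nu,\qquad|E(x)-E(x')|\lesssim\eta(|x-n\tau|+|x'-n\tau|)+\Delta.$$

The first bound gives the size of the coefficient. With the linear growth found in the previous proof, it also places the cut $x_0$ within $C\eta\nu$ of some $n\tau$. In that neighbourhood, $Y$ and $g$ have the same constant sign. Comparing $x_0$ with the admissible point nearest to $n\tau$ gives $0\le-(c-C\eta)|x_0-n\tau|+C\Delta$. □

**Proof of Theorem 3.2.** Constants may now depend on $f$. In (3), the nodes on which the signal is constant contribute at most

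$$\sum_{0\le j\le\log n-\lambda_n}(\lambda_n+j+1)^2\,\mathbb E\,\mathcal N(\lambda_n+j)+o(1).$$

The $o(1)$ term covers coefficients above $\log n$, by a union bound over all triples. By Theorem 3.1, the sum is $O(\lambda_n)$ in general and $O(1)$ if $p>4/5$. We show that the other nodes contribute $O(1)$.

Choose $\eta$ so that Lemma 5 applies to all the intervals that are cut in the noiseless scheme. Let $\Xi$ be the least $\Delta\ge1$ for which (10) holds at all their maximisers. There are finitely many of these, so $\mathbb P(\Xi>y)\lesssim e^{-2\eta y}$. The total squared error is at most $\sum_if(i/n)^2+\|\varepsilon\|^2$, and so the event $\Xi>n^{1/2}$ is negligible.

On its complement, apply Lemma 5 repeatedly. The tree begins with $O(1)$ nodes of length of order $n$, all of which are retained. Their loss is $O(n^{-1}\max_xS_x^2)$, which has bounded mean.

Every other node lies in one of $O(1)$ nodes on which the signal differs from a constant at only $O(\Xi)$ points. By Bessel's inequality, $\sum\theta^2\lesssim\Xi$ over these remaining nodes. A retained node has $|Z|\le2|\theta|$ or $|Z|>2\lambda_n/3$. Apply Lemma 1 at each jump and each dyadic length. It shows that $\sum Z^2\,\mathbb I(|Z|>2\lambda_n/3)$, taken over the nodes that contain a jump, has mean $O(n^{-4/9}\log^Cn)$. Since $\mathbb E\Xi=O(1)$, the proof is complete. □

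**Proof of Theorem 4.1.** Write $\lambda=\lambda_n$. Fix $\delta\in(0,1/2)$ and an integer $g\ge11/\delta$, and assume $2p-1<3^{-g}/10$. Constants may depend on $\delta$ and $p$, except for $C_1$, which is absolute. Put $\Lambda=\lambda^{10}$ and $k=(64\delta\log\lambda)^{1/2}$.

*Step 1: sheltered nodes.* The *core* of a node is its middle four-fifths. Call a node *sheltered* if its core misses the admissible zone of every proper ancestor of length at most $\Lambda$. The maximal nodes of length at most $\Lambda$ are sheltered, and they tile $[0,n]$.

Let $I$ be sheltered and longer than $\lambda^2$. Let $I'$ be a descendant, $g$ generations down, that lies in the core of $I$. The admissible zone of $I$, or of an intermediate node, has length at most $(2p-1)|I|<|I'|/10$. It also contains a cut, which is not interior to $I'$. Hence $I'$ is sheltered. Such descendants cover at least half of $I$, and have length at most $(3/5)^g|I|$.

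Iterate until the lengths first fall to $\lambda^2$ or below. This gives at least $n\lambda^{-2-\delta}/2$ sheltered nodes $I=[A,B]$, with disjoint interiors and lengths $N\in[3^{-g}\lambda^2,\lambda^2]$. Attach to each a window $W=[u,v]$ with

$$u-A\in[0.2N,0.25N],\qquad v-A\in[0.85N,0.9N],$$

whose ends are multiples of $\lfloor3^{-g}\lambda^2/20\rfloor$. There are $O(n\lambda^{-2})$ possible windows.

Call $W$ *good* if it is attached to such a node $I$ and the following hold.

1. $\operatorname{osc}(S;I)\le kN^{1/2}$.
2. $W$ is further than $2\lambda^8$ from $0$, $n$, the jumps, and the ends of the admissible zones of all nodes longer than $\Lambda$.
3. On each side of $W$, within distance $\lambda^8$, the walk $S$ goes both $2\lambda^3$ above and $2\lambda^3$ below its value at the adjacent end of $W$.

Cover the possible nodes by $O(n\lambda^{-2})$ fixed intervals at most four times as long. This shows that the expected number of failures of condition 1 is $O(n\lambda^{-2}e^{-k^2/32})=O(n\lambda^{-2-2\delta})$. Condition 2 fails for $O(n\lambda^{-4})$ windows. By Lemma 3, condition 3 fails with probability $O(\lambda^{-1})$ for each window. Hence

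$$\sum_W\mathbb P(W\text{ is good})\ge cn\lambda^{-2-\delta}.\tag{11}$$

*Step 2: the ancestors are stable.* Fix $W$ and resample the noise in it, preserving its sum. This preserves the law of the data. Condition on an original sample for which $W$ is good. Subtract the local value of the signal, and measure the walk from its value at $u$.

If the new walk stays within $\lambda^3$ of zero on $W$, then $I$ is still a node. To see this, note that an ancestor whose admissible zone misses $W$ is unaffected. Any other ancestor $J$ is longer than $\Lambda$, so its zone contains the four points of condition 3. If $M$ is the magnitude of its coefficient, the convex region $\{(x,y):|y-\chi_J(x)|\le M\omega_J(x)\}$ contains the walk at those four points. Over $W$, both the old and the new walk then lie strictly inside this region, and the cut of $J$ does not change.

*Step 3: planting a large coefficient.* Put $h=kN^{1/2}$ and $\mu=100h/N$. Choose integers $s$ and $e$ with

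$$0\le x^+(I)-s<N^{1/2},\qquad0\le e-x^-(H)<N^{1/2},\qquad\text{where }H=[s,B],$$

and choose $b$ admissible for $[s,e]$. Note that $0.24N\le e-s\le0.26N$. We impose the following conditions on the new walk.

- (i) Its value at $x^-(I)$ lies in $[-11h,-10h]$.
- (ii) $\mu j<S_{s-j}-S_s\le\mu j+N^{1/2}$ for $1\le j\le s-x^-(I)$, and the same holds for $S_{e+j}-S_e$ for $1\le j\le x^+(H)-e$.
- (iii) $\lambda<Y(s,b,e)\le\lambda+1$ and $|S_e-S_s|\le N^{1/2}$.
- (iv) On each of $[s,b]$ and $[b,e]$, it differs from its chord by at most half the distance to the nearer end.
- (v) On each of $[u,x^-(I)]$ and $[x^+(H),v]$, it differs from its chord by at most $\lambda^2$.

These conditions keep the walk within $O(\lambda^2)$ of zero on $W$, so Step 2 applies.

Since $N\le\lambda^2$, the two chords in (iv) have slopes between $1.8$ and $C$ in magnitude. Thus $b$ is the unique maximiser of $S$ on $[s,e]$. With (ii), it also follows that

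$$\mu|x-s|\le S_x-S_s\le2h$$

for all $x$ admissible for $I$. The same holds with $(e,H)$ in place of $(s,I)$.

On both admissible zones, the walk lies below the chord of the node. Its depth below the chord at $s$, respectively $e$, is at most $14h$, and both chords have slope at most $29h/N$ in magnitude. Moving $j$ steps from $s$ or $e$ within the zone therefore multiplies the depth by at most $1-5j/N$. It multiplies $\omega$ by at least $1-j/N$. By (2), $I$ is cut at $s$ and $H$ is cut at $e$. So $[s,e]$ is a node, and its coefficient exceeds $\lambda$ in magnitude. The events for different $(s,b,e)$ are disjoint.

We now bound their probabilities, first for independent increments.

- Condition (i) has probability at least $e^{-C_1k^2}$.
- Each half of (ii) has probability at least $cN^{-1/2}e^{-C_1k^2}$. This follows by a change of drift from the bound $\mathbb P(0<S_j\le N^{1/2},\,1\le j\le N)\ge cN^{-1/2}$ for a walk started at zero. That bound holds because the walk stays positive with probability of order $N^{-1/2}$ and, so conditioned and rescaled, converges to the Brownian meander (Bolthausen, 1976).
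- Condition (iii) has probability at least $c\bar\Phi(\lambda)$.
- Condition (iv) has probability at least $\prod_{j\ge1}\{1-2\bar\Phi(j^{1/2}/2)\}^4>0$. Here we use the inequality of Šidák (1967): for a centred Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities.
- Condition (v) has probability tending to one.

These events are independent. Conditioning on the sum over $W$ multiplies their density by at least $e^{-C_1k^2}$, because the remaining displacement is at most $15h$ over at least $0.09N$ steps.

There are of order $N$ pairs $(s,e)$ and of order $\lambda^2$ points $b$. After enlarging $C_1$, the total probability is at least $c\lambda^{2-C_1\delta}\bar\Phi(\lambda)$. Each node lies in $O(1)$ possible windows, so (11) yields

$$\mathbb E\,\mathcal N(\lambda)\ge c\lambda^{-1-(C_1+1)\delta}.$$

By (3), $nR_n\ge\lambda^2\,\mathbb E\,\mathcal N(\lambda)$. It remains to choose $\delta$ with $1-(C_1+1)\delta>2\alpha$. □

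**Proof of Theorem 4.2.** Put $\tau=q/(1+q)$. The jump lies in the left flank $[0,q]$, at relative position $1-\tau$. The noiseless scheme therefore passes alternately to the left and the right flank. Its $j$th interval has length $q^j$, and only two rescaled restrictions of $f$ occur. Lemma 5 thus applies with the same constants at every generation.

With probability $1-O(n^{-1})$, we have $|S_x-S_y|\le C(|x-y|\log n)^{1/2}$ for all $x,y$. On this event, (10) holds with $\Delta=C\log n$. Choose $c_1>0$ small. By induction, for $j\le c_1\log n$, the $j$th node on this branch has length at least $n^{3/4}$. Its ends and its cut are within $C^{j+1}\log n\le n^{1/4}$ of their noiseless positions, and its coefficient is retained.

Its noise coefficient then differs by $O(n^{-1/5})$ from the standard normal variable $Z_j$ given by the rounded noiseless positions. By (3),

$$nR_n\ge\sum_{j\le c_1\log n}\mathbb EZ_j^2-o(1).\qquad\square$$

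**Proof of Theorem 4.3.** Write $\lambda=\lambda_n$. By Lemma 1, under any selection rule the expected number of coefficients above $t\ge1$ in magnitude is at most

$$C\sum_{l=1,2,4,\dots}\frac nl\min(l^3,t^6)\bar\Phi(t)\lesssim nt^4\bar\Phi(t).$$

Summing over $t=\lambda+j$ in (3) gives $nR_n\lesssim\lambda^5$.

For the lower bound, bisect $[0,n]$ into blocks with lengths $N\in[\lambda^2,3\lambda^2]$. In a block $[A,A+N]$, consider the triples with

$$s-A\in[0.25N,0.3N],\quad b-A\in[0.5N,0.55N],\quad e-A\in[0.75N,0.8N].$$

If some triple has $Y(s,b,e)>\lambda$, cut the block at $s$, then at $e$, then at $b$. Complete the tree by bisection. All these cuts are admissible for $p\ge3/4$.

Two triples at $\ell_1$ distance $D$ have $\|\psi-\psi'\|^2\ge cD/N$. Their coefficients thus have correlation $\varrho\le1-cD/N$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, the probability that both exceed $\lambda$ is at most

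$$\bar\Phi\big[\lambda\{2/(1+\varrho)\}^{1/2}\big]\le\bar\Phi(\lambda)e^{-cD}.$$

The number $Q$ of triples in the block with $Y>\lambda$ therefore satisfies $\mathbb EQ^2\le C\,\mathbb EQ$. Hence $\mathbb P(Q>0)\ge c\,\mathbb EQ\ge cN^3\bar\Phi(\lambda)$. Each block with $Q>0$ adds more than $\lambda^2$ to the loss, and so

$$nR_n\ge c\lambda^2\cdot n\lambda^{-2}\cdot\lambda^6\bar\Phi(\lambda)\ge c\lambda^5.\qquad\square$$
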